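# Asymptotic Optimality of the Whittle Index Policy for AoI at Query: Identical Nodes with Bursty or Sparse Binary Markov Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the Whittle index policy is asymptotically optimal for the age of information at query (QAoI) in a multiuser wireless uplink. The evidence so far is numerical, because the available theory assumes that a nonlinear fluid model has a global attractor. We prove this property for $N$ identical nodes with untruncated ages and binary Markov queries, provided that the switch-on and switch-off probabilities satisfy $\lambda\le\gamma$ or $2\lambda+\gamma<2$. This covers every positively correlated query process and every process that is active in at most half of the slots. No condition is placed on the channel reliability or on the number $M$ of channels. In this setting, the ratio of the policy's QAoI to the optimum tends to one uniformly in $M$. For fixed $M/N$, the optimality gap is exponentially small in $N$, except at countably many loads, where it is $O(N^{-1/2})$. Reserving channels for each class extends the $O(N^{-1/2})$ guarantee to finitely many classes that satisfy the same condition. In contrast, we construct a six-state query process for which the policy is not asymptotically optimal, even with identical nodes and error-free channels.

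## I. Introduction

The age of information (AoI) measures how old the latest update held by a monitor is [1]. In a pull-based system, the monitor reads this update only when a query arrives. The age of information at query (QAoI) therefore charges the age only at those instants [2], [3]. Zakeri et al. [4] modeled the queries by binary Markov chains and obtained schedules by linear programming.

Liu and Chen [5] studied an uplink in which $N$ nodes with such queries share $M$ unreliable channels. They established a threshold structure and Whittle indexability [6] for truncated ages, and gave an efficient algorithm for the indices. In their simulations, the Whittle index policy nearly meets a lower bound. They describe the policy as asymptotically optimal, referring to Weber and Weiss [7].

However, the theorem of [7] is conditional. It requires every trajectory of a fluid model to converge to the same fixed point. Gast, Gaujal and Yan [8] obtained an exponentially small gap for finite-state arms under a uniform version of this hypothesis and a non-singularity condition. Both works give indexable examples in which the hypothesis fails. Hong et al. [9] avoid it by designing a different policy.

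For AoI without queries, Maatouk et al. [10] proved asymptotic optimality under a recurrence assumption. Kriouile et al. [11] removed that assumption for two classes of nodes, under a condition on the load. To the best of our knowledge, the hypothesis has not been verified for any QAoI model with correlated query arrivals.

To fill this gap, we analyze the Whittle index policy in the network of [5]. Our main contributions are as follows.

- We find an ordering property of the Whittle indices. If a node that is more likely to be queried outranks a node that is less likely to be queried, this remains true when both ages are increased by one.
- We prove uniform global attraction for identical nodes whenever $\lambda\le\gamma$ or $2\lambda+\gamma<2$. The result holds for every load and every success probability.
- Under the same assumptions, we prove asymptotic optimality uniformly in the number of channels. At all but countably many fixed loads, the gap is exponentially small. For finitely many such classes, running the policy within each class on reserved channels has gap $O(N^{-1/2})$.
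- We show that the conclusion fails for general Markov-modulated queries. A six-state query process makes the policy oscillate and lose a constant amount per node, although the nodes are identical and indexable.

We note that the nodes in [11] never change class. Here a node can cross the scheduling threshold merely because its query state changes, and it carries that state into its next update cycle. We handle both effects by working with the tails of the age distribution. Our passage from the fluid model to the finite network follows the concentration approach of [8], with additional arguments for unbounded ages, exceptional loads and $M=o(N)$.

***Notations:*** We write $x^+=\max\{x,0\}$. Vectors indexed by the query state are row vectors, inequalities between them are entrywise, and $\bar v=v_0+v_1$.

## II. System Model and Problem Formulation

### A. Network Model

A base station (BS) schedules at most $M$ of $N$ nodes in each slot, where $1\le M\le N$. Let $a_i(t)\in\{0,1\}$ indicate that node $i$ is scheduled. A scheduled node sends a fresh update, which is delivered with probability $p\in(0,1]$, independently of everything else. With $\delta_i(t)$ denoting the delivery indicator, the age evolves as
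$$D_i(t+1)=(1-\delta_i(t))D_i(t)+1. \tag{1}$$
Ages are positive integers and are not truncated.

The query indicators $q_i(t)\in\{0,1\}$ are independent Markov chains with transition matrix
$$P=\begin{bmatrix}1-\lambda&\lambda\\ \gamma&1-\gamma\end{bmatrix},\qquad \lambda,\gamma\in(0,1).$$
The BS observes the current ages and query states. Unless stated otherwise, all nodes have the same parameters, and the initial state is arbitrary but fixed. Define
$$\rho=1-\lambda-\gamma,\qquad \nu=\frac{(\gamma,\lambda)}{\lambda+\gamma},\qquad c=\min\{\lambda,\gamma,1-\lambda,1-\gamma\}.$$
Thus $\rho$ is the correlation of successive queries and $\nu$ is their stationary law.

The *favored* query state $q^+$ is the one after which a query is more likely. That is, $q^+=1$ if $\rho\ge0$ and $q^+=0$ otherwise. The other state is denoted by $q^-$.

### B. Information Freshness Metric and Problem Formulation

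As in [5], a causal policy $\pi$ is evaluated by
$$J^\pi=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N D_i(t)q_i(t). \tag{2}$$
Let $J^{\rm opt}$ be the infimum of (2) under the constraint $\sum_i a_i(t)\le M$. Let $J^{\rm rel}\le J^{\rm opt}$ be the infimum when this constraint is imposed only on the expected long-run average.

Our main results assume that
$$\lambda\le\gamma\quad\text{or}\quad 2\lambda+\gamma<2. \tag{3}$$
Condition (3) holds for bursty queries ($\rho\ge0$), for sparse queries ($\nu_1\le1/2$), and whenever $\lambda\le2/3$. It covers five sixths of the parameter square.

## III. MDP Relaxation and Whittle Indices

### A. The Sub-MDP

Charging a price $C\ge0$ per transmission decouples the network into single-node Markov decision processes (sub-MDPs) with state $x=(D,q)$. The Bellman equation is
$$R_C+h_C(D,q)=Dq+\sum_{q'}P(q,q')h_C(D+1,q')-\Delta_C(D,q)^+, \tag{4}$$
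where, for $D\ge0$,
$$g_C(D,q)=\sum_{q'}P(q,q')\,[h_C(D+1,q')-h_C(1,q')],\qquad \Delta_C=pg_C-C.$$
The quantity $\Delta_C$ is the advantage of transmitting over idling.

**Proposition 1.** *For every $C\ge0$, (4) has a unique solution such that $h_C(1,0)=0$ and $h_C$ is non-decreasing with at most linear growth in $D$. For $D\ge1$, the function $C\mapsto\Delta_C(D,q)$ is continuous and strictly decreasing, with a zero $W(D,q)\in(0,\infty)$. Hence the sub-MDP is indexable and $W$ is its Whittle index. Moreover:*

1. *$W(D,q)$ is strictly increasing and unbounded in $D$.*
2. *$W(D,q^+)\ge W(D,q^-)$.*
3. *If $W(D,q^+)\ge W(D',q^-)$, then $W(D+1,q^+)\ge W(D'+1,q^-)$.*

*Proof:* See Appendix A. ∎

Indexability for truncated ages is due to [5], which uses the active time condition of Zhou and Lin [12]. Our proof of monotonicity in $C$ is a value-function version of that argument. The new property needed below is part 3.

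Define the *loss* of an action by $\ell_C(x,0)=\Delta_C(x)^+$ and $\ell_C(x,1)=(-\Delta_C(x))^+$. If $x'$ denotes the next state, then (4) gives the standard identity
$$Dq+Ca+\mathbb E[h_C(x')\mid x,a]-h_C(x)=R_C+\ell_C(x,a). \tag{5}$$
For $t\ge2$, we have $\mathbb E[D_i(t)q_i(t)]\ge c\,\mathbb E D_i(t)$. Hence, under any policy of finite cost, the expected ages are bounded along a subsequence of horizons. Averaging (5) along this subsequence yields
$$J^{\rm rel}\ge R_C-CM/N. \tag{6}$$

### B. The Whittle Index Policy

Rank the states by $W$, breaking ties in favor of $q^+$, and write $\succ$ for this ranking. The Whittle index policy schedules $M$ nodes of highest rank. We denote its cost by $J^W$.

**Definition 1.** A strict total order $\succ$ on the states is *regular* if it has the following properties.

- (R1) $(D+1,q)\succ(D,q)$, and each state outranks only finitely many states.
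- (R2) $(D,q^+)\succ(D,q^-)$.
- (R3) $(D,q^+)\succ(D',q^-)$ implies $(D+1,q^+)\succ(D'+1,q^-)$.

By Proposition 1, the Whittle ranking is regular. The next section uses nothing else about it.

## IV. Global Attraction of the Fluid Model

### A. Fluid Model

We describe a probability distribution on the states by its *profile* $F$. Here $F(D,q)$ is the mass with query state $q$ and age at least $D$, and $F(D)=(F(D,0),F(D,1))$. Let $\mathcal X$ be the set of profiles, with the distance induced by
$$\|f\|=\sup_D\big(|f(D,0)|+|f(D,1)|\big).$$

Fix a regular ranking and a load $\alpha\in(0,1]$. In each step, the highest-ranked mass $\alpha$ is served. The *marginal state* $y(F)$ is defined by
$$\text{mass}\{x\succ y(F)\}<\alpha\le\text{mass}\{x\succeq y(F)\}.$$
Let $H_q(F)=\min\{D:(D,q)\succeq y(F)\}$, and let $s_q(F)$ be the served mass with query state $q$. Then $s_0+s_1=\alpha$ and
$$F(H_q+1,q)\le s_q\le F(H_q,q). \tag{7}$$
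After the deliveries are removed, the tails become
$$G(D,q)=F(D,q)-p\min\{F(D,q),s_q\}=\max\{F(D,q)-ps_q,\ (1-p)F(D,q)\}. \tag{8}$$
The fluid map $\Psi=\Psi_\alpha$ is given by
$$\Psi(F)(1)=F(1)P,\qquad \Psi(F)(D+1)=G(D)P.$$

To obtain a fixed point, let a single node transmit in all states above $y$, and with probability $\theta$ in $y$. Its return time to $(1,0)$ has geometric tails, so its transmission frequency $A(y,\theta)$ is continuous in $\theta$. This frequency equals $1$ when $y$ is the lowest state and $\theta=1$, and it tends to $0$ as $y$ rises. Also, $\theta=0$ gives the same policy as $\theta=1$ at the next higher state.

Hence $A(y^*,\theta^*)=\alpha$ for some $y^*$ and $\theta^*\in(0,1]$. We call this the *reference policy*. Its stationary profile $F^*$ is a fixed point of $\Psi$ with marginal state $y^*$. Write $H_q^*=H_q(F^*)$, and let $J_\alpha$ be the average QAoI of the reference policy.

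We call $\alpha$ *critical* if $\alpha=A(y,1)$ for some $y$. There are only countably many critical loads.

### B. Convergence to the Fixed Point

We first bound the change in the channel allocation by changes in single tails.

**Lemma 1.** *Let $F,F'\in\mathcal X$, $f=F-F'$, $q\in\{0,1\}$ and $q'=1-q$. With $D=\min\{H_q(F),H_q(F')+1\}$,*
$$s_q(F)-s_q(F')\le\max\{f(D,q),\,-f(H_{q'}(F'),q')\}.$$
*In particular, $\|\Psi(F)-\Psi(F')\|\le3\|F-F'\|$.*

*Proof:* See Appendix B. ∎

A *complete trajectory* is a sequence $(F_t)_{t\in\mathbb Z}$ in $\mathcal X$ with $F_{t+1}=\Psi(F_t)$. On such a trajectory, $F_t(1)=\nu$. A tail loses mass at most $p\alpha$ per step, so
$$\bar F_t(D)\ge1-(D-1)p\alpha. \tag{9}$$
The next lemma says that the lower threshold cannot rise faster than the nodes age. It is the only place where (R3) is used.

**Lemma 2.** *Suppose that $\max\{\lambda,\gamma\}+|\rho|<1$. On every complete trajectory,*
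$$H_{q^+}(F_{t+1})\le H_{q^+}(F_t)+1,$$
*and (9) is an equality for $D\le H_{q^+}(F_t)$.*

*Proof:* See Appendix C. ∎

Built upon these lemmas, we obtain the global attractor property.

**Theorem 1.** *Suppose that (3) holds. For every regular ranking and all $p,\alpha\in(0,1]$,*
$$\varepsilon_n:=\sup_{F\in\mathcal X}\|\Psi^n(F)-F^*\|\longrightarrow0\qquad(n\to\infty).$$

*Proof:* See Appendix D. ∎

## V. Asymptotic Optimality

### A. Identical Nodes

We now return to the finite network.

**Theorem 2.** *Consider $N$ identical nodes and $M$ channels, with any $p\in(0,1]$ and any initial state.*

1. *For all $\lambda,\gamma\in(0,1)$,*
$$J^W-J^{\rm rel}\le\frac3{pc},\qquad J^{\rm rel}\ge\frac{\nu_1N}{2pM}-\frac1{2c}.$$
2. *Suppose that (3) holds and fix $\alpha\in(0,1]$. There are $K,r,\varepsilon>0$, depending only on $\lambda,\gamma,p,\alpha$, such that $|M/N-\alpha|\le\varepsilon$ implies*
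$$\max\{J^W-J^{\rm rel},\ |J^W-J_\alpha|\}\le K\big(N^{-1/2}+|M/N-\alpha|\big).$$
*If, in addition, $\alpha$ is not critical, then*
$$0\le J^W-J^{\rm opt}\le J^W-J^{\rm rel}\le Ke^{-rN}.$$
3. *If (3) holds, then*
$$\lim_{N\to\infty}\ \max_{1\le M\le N}\frac{J^W}{J^{\rm rel}}=1.$$

*Proof:* See Appendix E. ∎

**Remark 1.** Part 1 does not need (3). It gives $J^W/J^{\rm opt}\to1$ for every binary Markov query process when $M/N\to0$. When (3) fails and $M/N$ is fixed, we neither prove nor disprove asymptotic optimality.

### B. Several Classes of Nodes

Theorem 2 holds at every load, so it can be applied to each class of a heterogeneous network separately.

**Corollary 1.** *Consider finitely many classes. Class $k$ has $\omega_kN$ nodes and parameters $(\lambda_k,\gamma_k,p_k)$ satisfying (3). Let $M=\alpha N$, with $\alpha$ and the $\omega_k>0$ fixed. There are loads $\alpha_k\in(0,1]$ with $\sum_k\omega_k\alpha_k=\alpha$ for which the following policy has cost $J^{\rm rel}+O(N^{-1/2})$: reserve $\lfloor\alpha_k\omega_kN\rfloor$ channels for class $k$, and run the Whittle index policy within each class.*

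*Proof:* See Appendix F. ∎

The corollary makes no claim about ranking all classes together without reservations.

## VI. Failure for Multi-State Query Processes

We next show that asymptotic optimality depends on the query process. Give each monitor an observed *phase* $z\in\{0,\dots,5\}$, evolving independently across monitors. From phase $0$, the monitor stays or moves to phase $1$ with equal probability. It then follows $1\to2\to3\to4\to5\to0$.

Given the phases, queries arrive independently. The query probability in phase $z$ is $w_z/100$, where
$$(w_0,\dots,w_5)=(100,0,7,0,2,5).$$

**Theorem 3.** *For this query process with $p=1$, the sub-MDP is indexable. If $M=9N/14$ and $N\to\infty$ through multiples of $14$, then, for any initial states and any tie-breaking rule,*
$$\liminf_{N\to\infty}\,(J^W-J^{\rm opt})>0.$$

*Proof:* See Appendix G. ∎

The mechanism is as follows. An extra update in phase $1$ postpones the node's next update from phase $3$ to phase $4$. This frees a channel two slots later and occupies one three slots later. The resulting feedback is unstable and produces an oscillation of period two. Oscillations of this period were observed for randomly generated arms in [8].

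## VII. Conclusion

In this paper, we proved that the Whittle index policy is asymptotically optimal for QAoI with identical nodes and binary Markov queries satisfying (3). The convergence is uniform in the number of channels and exponentially fast at non-critical loads. Channel reservations extend asymptotic optimality to finitely many such classes. We also showed that the policy can fail for identical nodes with a six-state query process. The remaining binary case, $\lambda>\gamma$ and $2\lambda+\gamma\ge2$ at a fixed load, is open.

## Appendix A: Proof of Proposition 1

Let $\phi_C=\min\{g_C,(1-p)g_C+C\}$. Equation (4) gives, for $D\ge0$,
$$g_C(D,q)=\sum_{q'}P(q,q')\,[Dq'+\phi_C(D+1,q')-\phi_C(1,q')]. \tag{10}$$

*Step 1: Existence and uniqueness.* Let $V_\beta$ be the optimal $\beta$-discounted cost. Value iteration from zero converges to $V_\beta$ and shows that it is non-decreasing in $D$. Transmitting in every slot leads from $(D,q)$ to any given state $(1,q')$ at expected cost $O(D+C)$. Hence, uniformly in $\beta$,
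$$|V_\beta(D,q)-V_\beta(1,0)|=O(D+C),\qquad (1-\beta)V_\beta(1,0)=O(1+C).$$
Every limit point as $\beta\to1$ therefore gives a solution of (4) in the stated class.

For any solution in this class, (10) shows that $g_C(D+1,q)-g_C(D,q)\ge c$. The greedy policy, which transmits when $\Delta_C>0$, thus transmits at all large ages. Its first positive hitting time $\tau$ of $(1,0)$ has geometric tails.

Take two solutions $(R,h)$ and $(R',h')$. Sum (5) for both up to $\tau$, under the greedy policy of $h$. This gives
$$h'(x)-h(x)+(R'-R)\mathbb E_x\tau\le0.$$
Setting $x=(1,0)$ yields $R'\le R$, so $R'=R$ by symmetry. Then $h'\le h$, and $h'=h$ by symmetry.

*Step 2: Dependence on the price.* The discounted value iterates start from $g=0$ and obey (10) with a factor $\beta$ on the right. By induction, they are concave and non-decreasing in $D$.

Let $C'=C+\delta$ with $\delta>0$, and let $\eta=g_{C'}-g_C$ for the current iterates. Suppose that $\eta$ is non-decreasing in $D$ with values in $[0,\delta/p]$. Then
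$$\phi_{C'}-\phi_C=\min\{\eta+(pg_C-C)^+,\ \delta+(1-p)\eta\}$$
has the same two properties. By (10), so does the next $\eta$. These properties pass to the limit. Therefore $\Delta_C$ is continuous and non-increasing in $C$, and $\phi_C$ is non-decreasing in $C$.

Moreover, $\Delta_C(D,q)\le0$ for large $C$. Otherwise the greedy policy would transmit in all states $(D',q)$ with $D'\ge D$, hence with a frequency bounded below independently of $C$. Then $R_C$ would grow linearly in $C$. However, transmitting exactly when the age is at least $n$ costs $O(n+C/n)$, so $R_C=o(C)$.

*Step 3: A stopping representation.* Put $\kappa_C=\phi_C(1,0)$ and $u_C=\phi_C(1,0)-\phi_C(1,1)-1$. With $v=\Delta_C/p$, equation (10) becomes
$$v(D,q)=\sum_{q'}P(q,q')\big[(D+1+u_C)q'-\kappa_C+\min\{v,(1-p)v\}(D+1,q')\big].$$

Start a query chain at $q_0=q$. In each slot $j\ge1$, a strategy observes $q_j$ and may attempt a transmission. Let $\tau$ be the slot of the first success. Define
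$$\chi_q(u,\kappa)=\inf\mathbb E\sum_{j=1}^{\tau}[(u+j)q_j-\kappa],$$
where the infimum is over strategies that attempt in every slot after some deterministic time. Iterating the recursion for $v$ gives
$$\Delta_C(D,q)=p\,\chi_q(D+u_C,\kappa_C),\qquad D\ge0. \tag{11}$$
The remainder in this iteration vanishes because $v$ grows linearly and $\tau$ has geometric tails. The greedy strategy attains the infimum.

If $\phi_{C'}(1,\cdot)=\phi_C(1,\cdot)$ for some $C'>C$, then (11) at $D=0$ gives $-C'=-C$, which is impossible. Since $P$ has positive entries, (10) and Step 2 now give $\eta<\delta/p$. Thus $\Delta_C$ is strictly decreasing in $C$.

Finally, $\Delta_C(D,q)$ is strictly increasing in $D$ and is at least $pcD-C$. This proves that $W$ is positive and establishes part 1.

*Step 4: Parts 2 and 3.* Let $d_q=h_C(D+1,q)-h_C(D,q)$. By (4) and the concavity of $g_C$,
$$d_0\le g_C(D+1,0)-g_C(D,0)\le g_C(D,0)-g_C(D-1,0)=(1-\lambda)d_0+\lambda d_1.$$
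Hence $d_0\le d_1$. The function $g_C(\cdot,1)-g_C(\cdot,0)$ vanishes at $0$ and has increments $\rho(d_1-d_0)$. This proves part 2.

For part 3, optional stopping gives, for every strategy,
$$\mathbb E\sum_{j=1}^{\tau}(q_j-\nu_1)=\frac{\rho}{1-\rho}\,(q-\mathbb Eq_\tau).$$
The right side is nonnegative for $q=q^+$ and nonpositive for $q=q^-$. Hence, for $b\ge0$,
$$\chi_{q^+}(u+b,\kappa+b\nu_1)\ge\chi_{q^+}(u,\kappa),\qquad \chi_{q^-}(u+b,\kappa+b\nu_1)\le\chi_{q^-}(u,\kappa). \tag{12}$$

Take $C=W(D',q^-)$, $C'=W(D'+1,q^-)$ and $b=(\kappa_{C'}-\kappa_C)/\nu_1\ge0$. By (11) and (12),
$$\chi_{q^-}(D'+u_C+b,\kappa_{C'})\le0=\chi_{q^-}(D'+1+u_{C'},\kappa_{C'}).$$
The function $\chi_q$ increases in $u$ at rate at least $c$, so $u_C+b\le1+u_{C'}$. Consequently,
$$\Delta_{C'}(D+1,q^+)\ge p\,\chi_{q^+}(D+u_C+b,\kappa_{C'})\ge\Delta_C(D,q^+)\ge0.$$
Thus $W(D+1,q^+)\ge C'$, which proves part 3.

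## Appendix B: Proof of Lemma 1

Put $D_1=H_q(F)$ and $D_2=H_{q'}(F')$.

Suppose first that $(D_1,q)\succ(D_2,q')$. Then $(D_1,q)$ outranks the marginal state of $F'$, so $F'(D_1,q)\le s_q(F')$. Together with (7), this gives $F'(D,q)\le s_q(F')$ and $F(D,q)\ge s_q(F)$. Hence $s_q(F)-s_q(F')\le f(D,q)$.

Otherwise, $(D_2,q')$ outranks the marginal state of $F$. Then $F(D_2,q')\le s_{q'}(F)$, while $F'(D_2,q')\ge s_{q'}(F')$. Hence
$$s_q(F)-s_q(F')=s_{q'}(F')-s_{q'}(F)\le-f(D_2,q').$$

It follows that $|s_q(F)-s_q(F')|\le\|f\|$. The Lipschitz bound follows from (8), since $P$ does not increase the $\ell_1$ norm.

## Appendix C: Proof of Lemma 2

In this appendix and the next, the cost plays no role. We therefore rename the query states so that $q^+=1$. When $\rho<0$, this exchanges $\lambda$ and $\gamma$. By (R2), $H_1\le H_0$.

Let $\psi(v)=\lambda v_0-\gamma v_1$. Then
$$vP=(v_0-\psi(v),\ v_1+\psi(v)),\qquad \psi(vP)=\rho\psi(v).$$

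Fix $t$ and put $H=H_1(F_t)$. The states that outrank $(H,1)$ are the states $(D,1)$ with $D\ge H+1$ and the states $(D,0)$ with $D\ge H'$, for some $H'\ge H+1$. They are all fully served, so
$$G_t(H+1,1)+G_t(H',0)\le(1-p)\alpha.$$
Since $(H,1)\succ(H'-1,0)$, property (R3) gives $(H+1,1)\succ(H',0)$. Thus the mass that outranks $(H+1,1)$ at time $t+1$ is at most
$$F_{t+1}(H+2,1)+F_{t+1}(H'+1,0)\le(1-p)\alpha+\psi\big(G_t(H+1)-G_t(H')\big). \tag{13}$$

Let $k_t(D)=\min\{F_t(D),s(F_t)\}$ entrywise, and let $k_t(D)=0$ for $D\le0$. Following a tail back to age one gives
$$G_t(D)=\nu-p\sum_{j\ge0}k_{t-j}(D-j)P^j.$$
The vectors $k_{t-j}(H+1-j)$ and $k_{t-j}(H'-j)$ both lie between $0$ and $s(F_{t-j})$. Their difference therefore has $\ell_1$ norm at most $\alpha$. Hence the last term of (13) is at most
$$\frac{p\alpha\max\{\lambda,\gamma\}}{1-|\rho|}<p\alpha.$$
The mass in (13) is thus less than $\alpha$, which proves $H_1(F_{t+1})\le H+1$.

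If $D\le H_1(F_t)$, it follows that $D-j\le H_1(F_{t-j})$ for $1\le j<D$. At each of these earlier steps, the tail contained all the served mass and lost exactly $p\alpha$. This gives equality in (9).

## Appendix D: Proof of Theorem 1

*Step 1: Reduction to complete trajectories.* Let $n_0=\lfloor1/(p\alpha)\rfloor+1$. Among any $n_0$ consecutive steps, at least one has $H_1<n_0$. Otherwise, the tail that starts at age one would lose mass $n_0p\alpha>1$.

By (R1), there is a $D_0$ such that all states of age at least $D_0$ outrank $(n_0,1)$. They are fully served in such a step. Thus every forward trajectory $F_t=\Psi^t(F_0)$ satisfies
$$\bar F_t(D)\le(1-p)^k\qquad\text{for }t\ge kn_0,\ D\ge D_0+kn_0. \tag{14}$$

Suppose that $\|\Psi^{n_j}(F^j)-F^*\|\ge\varepsilon>0$ with $n_j\to\infty$. By a diagonal argument, we may assume that $\Psi^{n_j+t}(F^j)$ converges coordinatewise for every $t\in\mathbb Z$. By (14), the convergence holds in norm and the limits lie in $\mathcal X$. By continuity of $\Psi$, they form a complete trajectory that differs from $F^*$.

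It therefore suffices to show that every complete trajectory equals $F^*$. Take one, and put
$$f_t=F_t-F^*,\qquad \tilde f_t=G_t-G^*,\qquad s(F_t)-s(F^*)=\sigma_te,\qquad e=(1,-1).$$
Then $f_t(1)=0$ and $f_{t+1}(D+1)=\tilde f_t(D)P$. By (8),
$$\tilde f_t(D,q)\ \text{ lies between }\ f_t(D,q)-p\sigma_te_q\ \text{ and }\ (1-p)f_t(D,q). \tag{15}$$

In the original labeling, the hypothesis of Lemma 2 holds if $\rho\ge0$. It also holds if $\rho<0$, $\lambda>\gamma$ and $2\lambda+\gamma<2$. The only other case allowed by (3) is $\rho<0$ with $\lambda\le\gamma$, which becomes $\lambda\ge\gamma$ after relabeling.

*Step 2: The case $\max\{\lambda,\gamma\}+|\rho|<1$.* Let $I_t$ and $I_t'$ be the smallest closed intervals that contain all $f_t(D,0)$ and all $\bar f_t(D)$, respectively. Both contain $0$. Denote their lengths by $a_t$ and $b_t$.

We first show that $\sigma_t\in I_t$. By Lemma 1,
$$-\sigma_t\le\max\{f_t(D,1),-f_t(H_0^*,0)\}$$
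for some $D\le H_1(F_t)$. For this $D$, Lemma 2 and (9) give $\bar f_t(D)\le0$, that is, $f_t(D,1)\le-f_t(D,0)$. Hence $\sigma_t\ge\min I_t$. Exchanging $F_t$ and $F^*$ gives $\sigma_t\le\max I_t$.

Next, let $Q_t(D)=\sum_q(F_t(D,q)-s_q(F_t))^+$ be the unserved mass in a tail, and define $Q^*$ likewise. There are two cases.

- If $D\le H_1(F_t)$, then $Q_t(D)=\bar F_t(D)-\alpha\le\bar F^*(D)-\alpha\le Q^*(D)$.
- If $D>H_1(F_t)$, only query state $0$ contributes to $Q_t(D)$. Hence $Q_t(D)-Q^*(D)\le(f_t(D,0)-\sigma_t)^+$.

Exchanging $F_t$ and $F^*$ gives the corresponding lower bound. Thus $Q_t(D)-Q^*(D)$ lies between $0$ and $f_t(D,0)-\sigma_t$, and so belongs to $I_t-\sigma_t$. Since $\bar G=(1-p)\bar F+pQ$, we obtain $I'_{t+1}\subseteq(1-p)I_t'+p(I_t-\sigma_t)$. Therefore
$$b_{t+1}\le(1-p)b_t+pa_t. \tag{16}$$

Because $I_t$ contains $0$ and $\sigma_t$, the interval $I_t-p\sigma_t$ contains $0$ and both endpoints in (15) for $q=0$. Moreover,
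$$f_{t+1}(D+1,0)=\rho\tilde f_t(D,0)+\gamma\bar f_{t+1}(D+1).$$
Hence
$$a_{t+1}\le|\rho|a_t+\gamma b_{t+1}. \tag{17}$$

Let $a$ and $b$ be the suprema of $a_t$ and $b_t$ over $t\in\mathbb Z$. They are finite. By (16), $b\le a$. By (17), $a\le(|\rho|+\gamma)a$. Thus $a=b=0$, and $f_t=0$ for all $t$.

*Step 3: The case $\rho<0$ and $\lambda\ge\gamma$.* Define
$$\beta_t=p\sum_{j\ge1}\rho^j\sigma_{t-j}.$$
Let $L\ge0$ be the least number such that
$$z_t:=L\nu-(\sigma_t+\beta_t)e\ge0\qquad\text{for all }t.$$
We show that $L=0$.

Put $B_t=L\nu-\beta_te$, so that $z_t=B_t-\sigma_te$. Since $eP=\rho e$,
$$B_{t+1}=(B_t-p\sigma_te)P=\big((1-p)B_t+pz_t\big)P.$$
Iterating backward shows that $B_t\ge0$. Thus $B_t$ is the image under $P$ of a nonnegative vector of total mass $L$. As $\lambda+\gamma>1$,
$$(cL,cL)\le B_t\le(\gamma L,\lambda L). \tag{18}$$

Let $Y_t(D)=B_t-f_t(D)$ and $\tilde Y_t(D)=B_t-p\sigma_te-\tilde f_t(D)$. Then $Y_t(1)=B_t$ and $Y_{t+1}(D+1)=\tilde Y_t(D)P$. By (15),
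$$\tilde Y_t(D,q)\ \text{ lies between }\ Y_t(D,q)\ \text{ and }\ (1-p)Y_t(D,q)+pz_{t,q}. \tag{19}$$
One entry of $z_t$ is at least $L/2$. Induction on $D$, using (18) and (19), therefore gives
$$Y_t(D,q)\ge c^DL/2\qquad\text{for all }t,D,q. \tag{20}$$

For $D\le H_0^*$, we claim that also
$$Y_t(D,0)\le\frac\gamma\lambda\big(1-(1-\lambda)^D\big)L,\qquad Y_t(D,1)\le(1-c^D)L. \tag{21}$$
For $D=1$, this follows from (18). Suppose that it holds for some $D<H_0^*$. Then $G^*(D,0)=F^*(D,0)-ps_0(F^*)$, so (8) gives $\tilde Y_t(D,0)\le Y_t(D,0)$. By (19), $\tilde Y_t(D,1)\le L$. Therefore
$$Y_{t+1}(D+1,0)\le(1-\lambda)Y_t(D,0)+\gamma L\le\frac\gamma\lambda\big(1-(1-\lambda)^{D+1}\big)L,$$
$$Y_{t+1}(D+1,1)\le\lambda Y_t(D,0)+(1-\gamma)L\le\big(1-\gamma(1-\lambda)^D\big)L.$$
This proves (21). Since $\gamma\le\lambda$, both entries in (21) are at most $(1-c^D)L$.

Finally, Lemma 1 gives, for $q'=1-q$ and some $D\le H_0^*+1$,
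$$z_{t,q}\ge\min\{Y_t(D,q),\ L-Y_t(H_{q'}^*,q')\}\ge\epsilon L,\qquad \epsilon=c^{H_0^*+1}/2.$$
Thus $(1-\epsilon)L$ also satisfies the condition that defines $L$. Minimality forces $L=0$.

It follows that $\sigma_t=-\beta_t$ and $\beta_{t+1}=\rho(1-p)\beta_t$. Since $\beta_t$ is bounded, $\beta_t=\sigma_t=0$ for all $t$. Then (15) and induction on $D$ give $f_t=0$. This completes the proof.

## Appendix E: Proof of Theorem 2

*Step 1: Moments of the age.* Given the past, a chosen oldest node is in the favored state with probability at least $c$. In that case, an oldest node is scheduled. Hence, in each slot, an oldest node is delivered with conditional probability at least $cp$.

At most $N-1$ such deliveries can occur while node $i$ waits. Comparison with a negative binomial variable gives
$$\limsup_t\mathbb ED_i(t)^2=O(N^2). \tag{22}$$
In particular, boundary terms vanish in all time averages under the Whittle index policy.

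*Step 2: Proof of part 1.* Write $\langle\cdot\rangle$ for an expected time average. We take horizons along which the expected ages are bounded, and omit terms that vanish with the horizon.

By (1), $\langle\delta_iD_i\rangle=1$. Averaging the one-step change of $D_i(q_i-\nu_1)$ gives
$$(1-\rho)\langle D_i(q_i-\nu_1)\rangle=-\rho\langle\delta_iD_i(q_i-\nu_1)\rangle.$$
Thus every policy of finite cost satisfies
$$|\langle D_iq_i\rangle-\nu_1\langle D_i\rangle|\le\frac1{2c}. \tag{23}$$

A node with $n$ deliveries in $T$ slots accumulates age at least $T^2/(2(n+1))$. By Jensen's inequality, the mean age under the relaxed constraint is at least $N/(2pM)$, as in [1]. Together with (23), this proves the lower bound on $J^{\rm rel}$.

Now consider the Whittle index policy. In a given slot, let $d$ be the smallest scheduled age and put $E=\sum_{j:D_j>d}D_j$. Averaging the one-step change of $\sum_{i,j}\min\{D_i,D_j\}$ gives
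$$N^2=\Big\langle\sum_{i,j}\min\{D_i,D_j\}(\delta_i+\delta_j-\delta_i\delta_j)\Big\rangle\ge2pM\Big\langle\sum_jD_j-E\Big\rangle-MN. \tag{24}$$

To bound $E$, list the nodes by decreasing age before the current queries are drawn. Let $\mathcal E_j$ be the event that fewer than $M$ nodes preceding $j$ are favored. Every favored node older than $d$ is scheduled, so $D_j>d$ implies $\mathcal E_j$. Given the past and $\mathcal E_j$, node $j$ is favored with probability at least $c$. Hence
$$c\,\mathbb E[E]\le\mathbb E\sum_jD_j\mathbf 1\{\mathcal E_j,\ q_j=q^+\}\le\mathbb E\sum_ja_jD_j.$$
The last inequality holds because the middle sum involves at most $M$ nodes, and any unscheduled node among them has age at most $d$.

Therefore $\langle E\rangle\le N/(pc)$. By (23) and (24),
$$J^W\le\nu_1\Big(\frac N{2pM}+\frac1{2p}+\frac1{pc}\Big)+\frac1{2c}.$$
Subtracting the lower bound proves part 1.

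*Step 3: Local contraction.* Assume (3) and fix $\alpha$. Let $H=\max_qH_q^*$, and let $|f|_H$ be the norm restricted to $D\le H$. Under $F^*$, every state of age $D\le H$ has mass at least $p\alpha c^D>0$.

Hence, near $F^*$, the marginal state is $y^*$ or its predecessor in the ranking. The predecessor occurs exactly when $\theta^*=1$ and $f(H_0^*,0)+f(H_1^*,1)<0$, where $f=F-F^*$. In either case,
$$s_q(F)-s_q(F^*)=f(H_q^*,q)$$
for the query state $q$ that differs from that of the marginal state. By (8), there is therefore a neighborhood of $F^*$ in which the first $H$ coordinates of $\Psi(F)-F^*$ are a positively homogeneous function of the first $H$ coordinates of $f$.

By Theorem 1 and the Lipschitz bound, we can choose $\epsilon>0$ so that orbits starting within distance $\epsilon$ of $F^*$ never leave this neighborhood. We also take $\epsilon$ so small that $F^*+\hat f\in\mathcal X$ whenever $\hat f$ is supported on $D\le H$, its entries at $D=1$ sum to zero, and $\|\hat f\|\le\epsilon$.

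Choose $n$ with $\varepsilon_n\le\epsilon/2$. Given $\|f\|\le\epsilon$ with $|f|_H>0$, truncate $f$ at $H$ and rescale it to obtain $\hat f$ of norm $\epsilon$. By homogeneity,
$$|\Psi^n(F)-F^*|_H=\frac{|f|_H}{\epsilon}\,|\Psi^n(F^*+\hat f)-F^*|_H\le\frac12|f|_H. \tag{25}$$
The final inequality also holds when $|f|_H=0$.

By decreasing $\epsilon$ beforehand, we may assume one more property. At any load within $\epsilon$ of $\alpha$ and any profile within $\epsilon$ of $F^*$, the marginal state is $y^*$ or its predecessor, and it is $y^*$ if $\theta^*<1$.

*Step 4: Proof of part 2.* Below, $K$ and $r$ may change from line to line. Let $\alpha'=M/N$, and let $X_t$ be the empirical profile. Then
$$X_{t+1}=\Psi_{\alpha'}(X_t)+\xi_t.$$
Given the present, the coordinates of $N\xi_t$ are centered partial sums of independent indicators, with the nodes listed by age.

Hoeffding's maximal inequality [13] states that, for $N$ independent variables in $[0,1]$, some centered partial sum exceeds $Nx$ in absolute value with probability at most $2e^{-2Nx^2}$. Applying it for each query state, separately at $D=1$ and $D\ge2$, gives
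$$\Pr(\|\xi_t\|>x)\le8e^{-Nx^2/2}.$$
Both served masses are non-decreasing in the load, so $\|\Psi_{\alpha'}(F)-\Psi_\alpha(F)\|\le|\alpha'-\alpha|$. By Lemma 1,
$$\|X_{t+n}-\Psi^n(X_t)\|\le3^n\sum_{j<n}\big(\|\xi_{t+j}\|+|\alpha'-\alpha|\big). \tag{26}$$

Take $\varepsilon=\epsilon/(4n3^n)$. Since $\varepsilon_n\le\epsilon/2$, (26) yields
$$\Pr(\|X_t-F^*\|>\epsilon)\le Ke^{-rN}\qquad(t>n). \tag{27}$$
Combining (25)–(27), we obtain
$$\mathbb E|X_{t+n}-F^*|_H\le\tfrac12\mathbb E|X_t-F^*|_H+K\big(N^{-1/2}+|\alpha'-\alpha|\big),$$
and hence
$$\limsup_t\mathbb E|X_t-F^*|_H\le K\big(N^{-1/2}+|\alpha'-\alpha|\big). \tag{28}$$

Set $C=W(y^*)$. The reference policy has zero loss, so $J_\alpha=R_C-C\alpha$. Let $\mathcal L$ be the upper long-run average loss per node of the Whittle index policy. By (5) and (6),
$$J^W=R_C-C\alpha'+\mathcal L,\qquad J^W-J^{\rm rel}\le\mathcal L.$$

The loss of a node is $O(D_i)$. By (22), (27) and the Cauchy–Schwarz inequality, slots with $\|X_t-F^*\|>\epsilon$ contribute at most $Ke^{-rN}$ to $\mathcal L$.

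In all other slots, a loss can arise only from nodes scheduled in the predecessor of $y^*$. If $\alpha$ is not critical, then $\theta^*<1$ and there are no such nodes. In general, their fraction is at most $|\alpha'-\alpha|+2|X_t-F^*|_H$, and each loses at most $C$. Part 2 now follows from (28).

*Step 5: Proof of part 3.* Every sequence of networks with $N\to\infty$ has a subsequence along which $M/N\to\alpha\in[0,1]$. If $\alpha=0$, part 1 gives $J^W/J^{\rm rel}\to1$. If $\alpha>0$, the same follows from part 2 and $J^{\rm rel}\ge\nu_1$.

## Appendix F: Proof of Corollary 1

Merge the rankings of all classes by Whittle index, breaking ties between classes by class number. As in Section IV-A, choose a common marginal state and a randomization for which the total transmission frequency per node is $\alpha$. Let $C$ be the index of this state.

Class $k$ then follows a reference policy of some load $\alpha_k>0$, with zero loss at price $C$. By (5) and the argument for (6),
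$$\sum_k\omega_kJ_{k,\alpha_k}=\sum_k\omega_kR_{k,C}-C\alpha\le J^{\rm rel}.$$
Rounding changes each load by $O(1/N)$. By part 2 of Theorem 2, class $k$ has cost $J_{k,\alpha_k}+O(N^{-1/2})$, which proves the claim.

## Appendix G: Proof of Theorem 3

We multiply all costs by $100$, so that state $(D,z)$ costs $w_zD$. Write $N=7n$, $M=9n/2$ and $\alpha=9/14$.

*Step 1: The indices.* Steps 1 and 2 of Appendix A apply to this chain. They need only irreducibility and a query state in which the greedy policy transmits at all large ages. Here (10), with $q'$ replaced by $w_{z'}$ in the cost, gives $g_C(D,z)\ge50D$ for $z\in\{0,5\}$. Thus the sub-MDP is indexable, with $W=\inf\{C\ge0:\Delta_C\le0\}$, and all indices in phases $0$ and $5$ are at least $50$.

For $C<50$, the decisions in phases $1$ to $4$ therefore solve a deterministic problem. Starting from state $(1,1)$, updating in a set $S\subseteq\{1,2,3,4\}$ of phases saves
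$$\sum_{j=2}^5w_j\max\big(\{0\}\cup\{i\in S:i<j\}\big)-C|S|.$$
Comparing these savings gives the following indices.

| State $(D,z)$ | $(3,3)$ | $(3,4)$ | $(1,1)$ | $(1,4)$ | $(2,3)$ | $(1,2),(2,2)$ |
|---|---|---|---|---|---|---|
| $W$ | 21 | 15 | 8 | 5 | 4 | 0 |
| $\Delta_8$ | 1 | 7 | 0 | −3 | −1 | −6, −5 |

At $C=8$, the optimal sets are $\{3\}$ and $\{1,4\}$. Call a node in phases $1$ to $4$ *abnormal* if its state is not in the table. Call an action of any other node *wrong* if it has positive loss at $C=8$. Every wrong action loses at least $1$. After the first four slots, an abnormal node must have taken a wrong action within the previous four slots.

*Step 2: A nearly optimal policy.* Fix a small $\eta>0$. Let each node request a channel in phases $0$ and $5$. On each pass, let it also request in phases $\{1,4\}$ with probability $1/2-\eta$, and in phase $3$ otherwise. Its request frequency is $\alpha-\eta/7$. The BS grants all requests if there are at most $M$, and none otherwise.

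The requests are generated by independent finite ergodic chains. By Hoeffding's inequality, there are constants $m$ and $r>0$ such that, from any configuration, each slot at least $m$ steps later is refused with probability at most $e^{-rn}$.

Every node requests at least once in any five slots. Its age is therefore unaffected by refusals unless one occurred in the last five slots. In the long run, the age exceeds $k$ with probability at most $(5e^{-rn})^{\lfloor k/(m+5)\rfloor}$. Hence refusals add $o(1)$ to the cost. Applying (5) and letting $\eta\to0$ gives
$$\limsup_{n\to\infty}J^{\rm opt}\le R_8-8\alpha. \tag{29}$$

*Step 3: Dynamics of the Whittle index policy.* Let $n_t$ be the number of nodes in phase $1$ in slot $t$, and let $u_t$ be the number of them that are scheduled. Put
$$d_t=2(n_t-n)/n,\qquad x_t=2u_t/n-1.$$
Call slot $t$ *good* if $|d_t|,\dots,|d_{t-3}|\le1/10$ and at most $n/4$ nodes are abnormal.

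In a good slot, at most $4.4n<M$ nodes are abnormal or in phases $0$, $3$ and $5$. At least $4.65n>M$ nodes are in phases $0$, $1$, $4$ and $5$ without being abnormal. Hence all nodes in phases $0$ and $5$ or in state $(3,3)$ are scheduled. No node in $(2,3)$, $(1,2)$ or $(2,2)$ is scheduled.

Suppose that slots $t-4,\dots,t$ are good. Then no node is abnormal in slot $t$. After phases $0$ and $5$ and the states $(3,3)$ and $(3,4)$ are accounted for, the remaining capacity is
$$n_t+n_{t-1}+n_{t-3}-5n/2+u_{t-2}-u_{t-3}.$$
Therefore
$$x_t=\big[x_{t-2}-x_{t-3}+d_t+d_{t-1}+d_{t-3}\big]_{-1}^{1+d_t}, \tag{30}$$
where the brackets denote projection onto $[-1,1+d_t]$. A projection by an amount $b$ causes $bn/2$ wrong actions in phase $4$. Later slots remain good as long as $|d_s|\le1/10$.

*Step 4: Wrong actions persist.* We may assume that $J^W$ is finite. Every node visits phase $0$ at least once in six slots, so the expected ages are bounded along a sequence of horizons. We take all frequencies along this sequence. By (5) and (29), it suffices to show that the frequency of wrong actions per node is bounded away from zero. Suppose instead that it tends to zero along a subsequence of $n$.

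Fix a small $\epsilon>0$. Let $\mathcal A_t$ be the event that slots $t-4,\dots,t$ are good and satisfy $|x_s|,|d_s|\le\epsilon$. We claim that the frequency of $\mathcal A_t$ tends to one.

To see this, fix a window length and a small $\eta>0$. By Markov's inequality and the law of large numbers, all but a vanishing fraction of windows have at most $\eta n$ wrong actions and $|d_s|\le\eta$ throughout. Apart from the first eight slots of such a window, the bounded sequence $x_s$ satisfies $x_s=x_{s-2}-x_{s-3}$ up to an error of $5\eta$.

The polynomial $\mu^3-\mu+1$ has one root below $-1$ and two roots inside the unit disk. Hence the only bounded two-sided solution of this linear recursion is zero. By compactness, $|x_s|\le\epsilon$ near the center of the window if the window is long and $\eta$ is small. This proves the claim.

Now condition on $\mathcal A_t$, and consider the event
$$n_{t+1}=n+\lceil K_1\epsilon n\rceil,\qquad n_s=n\quad(t+2\le s\le t+T_1). \tag{31}$$
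Without projection, a unit impulse in $d$ produces in (30) the response
$$1,\ 1,\ 1,\ 1,\ 0,\ 0,\ -1,\ 0,\ -1,\ 1,\ -1.$$
Choose the absolute constant $K_1$ large, and then $\epsilon$ small. For large $n$, no projection occurs up to slot $t+11$, and $x_{t+9},x_{t+10},x_{t+11}$ alternate in sign with magnitude at least $\epsilon$. From then on, the signs alternate and
$$|x_s|=\min\{1,|x_{s-2}|+|x_{s-3}|\}.$$
Thus, for a suitable $T_1=T_1(\epsilon)$, the last three values up to slot $t+T_1$ alternate between $1$ and $-1$.

Given the past, $n_{s+1}$ is binomial with parameter $1/2$ and $N-\sum_{j=0}^4n_{s-j}$ trials. On (31), the number of trials is $2n+O(\epsilon n)$ in the first six steps and exactly $2n$ afterward. By Stirling's formula, for large $n$ the event (31) has conditional probability at least
$$e^{-K_2\epsilon^2n}\,n^{-T_1},$$
where $K_2$ is an absolute constant.

In slot $t+T_1$, all phase counts equal their stationary means. Each later $n_s$ is thus a sum of $N$ independent indicators with mean $n$, and
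$$\Pr(|d_s|>1/10)\le2e^{-n/1400}.$$
With probability at least $1/2$, the next $\Lambda=\lfloor e^{n/1400}/4\rfloor$ slots are therefore good. By (30), $x_s$ alternates between $-1$ and $1+d_s$ throughout these slots, so $\mathcal A_s$ does not occur.

Let $\mathcal B_t$ be the event that $\mathcal A_t$ occurs and that no $\mathcal A_s$ occurs for $t+T_1<s\le t+T_1+\Lambda$. We have shown that
$$\Pr(\mathcal B_t)\ge\tfrac12e^{-K_2\epsilon^2n}n^{-T_1}\Pr(\mathcal A_t).$$
On the other hand, $\mathcal B_t$ occurs at most $T_1+1$ times in any $\Lambda$ consecutive slots. The frequency of $\mathcal A_t$ is therefore at most
$$2(T_1+1)\,e^{K_2\epsilon^2n}\,n^{T_1}/\Lambda.$$
This tends to zero when $K_2\epsilon^2<1/1400$, contradicting the claim above. This completes the proof.
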